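# Optimal Stability and Sharp Tail Conditions for the Dynamics of Deep Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer moves a cloud of tokens through a stack of self-attention layers. When the layers are many, the distribution of tokens solves a nonlinear continuity equation, the Transformer PDE. Castin, Ablin, Carrillo and Peyré proved that this equation is well-posed for compactly supported data and four variants of attention. For the normalized variants, their stability constant is at least doubly exponential in the squared radius of the support. We first obtain a singly exponential constant, and show that it is optimal. We then remove the compactness assumption, and find for each variant a sharp condition on the $L^q$ moments $m_q$ of the data. The condition is $m_q=o(\sqrt q)$ for Softmax and $\ell^2$ attention, and $m_2<\infty$ for Sigmoid attention. For Sinkhorn attention, a bound $m_q=O(M_q)$ guarantees well-posedness if and only if $\sum_q M_q^{-2}=\infty$. This includes all sub-Gaussian data. Beyond this threshold, a stationary distribution can start to move spontaneously. For masked attention, we remove the assumption of a Dirac mass at position zero.

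## 1. Introduction

Transformers [17] encode an input as a sequence of vectors of $\mathbb R^d$, called tokens, which interact through self-attention. If depth is treated as time and only the attention blocks are kept, the distribution $\mu_t$ of the tokens solves the *Transformer PDE* [16, 11, 4]
$$\partial_t\mu_t+\operatorname{div}(\mu_t\,\Gamma_{t,\mu_t})=0.\tag{1.1}$$
The velocity at $x$ is a weighted average of the values $Vy$, with weights depending on the query $Qx$ and the keys $Ky$. In this work we ask which initial distributions determine an evolution, and how much that evolution can amplify a perturbation.

**Compactly supported data.** Geshkovski, Letrouit, Polyanskiy and Rigollet [11] proved well-posedness for Softmax attention with constant parameters. Our starting point is Theorem 3.1 of Castin, Ablin, Carrillo and Peyré [4]. It covers Softmax, $\ell^2$, Sinkhorn and Sigmoid attention, with several heads and time-dependent parameters. Data supported in a ball of radius $R_0$ have a unique solution, supported in a ball of radius $R=R_0\exp\int_0^t\|V\|$, and the solution map is Lipschitz in Wasserstein distance. For Softmax attention, with $A=K^\top Q$, the constant obtained in [4, Appendix C.3] is
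$$\exp\Big(t\|V\|\big(\|A\|R^2+(1+2\|A\|R^2)e^{2\|A\|R^2}\big)\Big).\tag{1.2}$$
The inner exponential cannot be removed from the Lipschitz constant of one layer [5]. Later work on training [3] and on propagation of chaos [6] also assumes compact support.

**Unbounded data.** Gaussian solutions are studied in [4, 1]. Cole, Nelsen and Furuya [7] show that finitely many Softmax layers preserve sub-Gaussian tails and act Hölder continuously on such measures. This does not pass to continuous depth, where Gaussians can blow up [4]. Ganguly and Sengupta [10] prove well-posedness under a first moment assumption for the mean-shift field. This is the $\ell^2$ field with $Q=K$ scalar and $V=I$, minus the identity. We consider arbitrary parameters, and we show that such weak assumptions are then insufficient.

**Masked attention.** In [4], the masked equation is solved when the distribution of positions has an atom at zero, and the general case is left open. Duerinckx, Geshkovski and Rossi [9] treat uniformly distributed positions for an unnormalized model on the circle. Huan and Yuan [12] use Hardy's inequality to control causal attention with uniform positions and normalized inputs.

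We prove the following, for any number of heads and time-dependent parameters.

- **i)** For all four variants and all $p\in[1,\infty]$, the stability constant in $W_p$ is singly exponential in $R^2$. For the three normalized variants, we give a lower bound whose exponent matches up to a universal factor. (Section 3.1)
- **ii)** For compactly supported data, the masked equation is well-posed for every distribution of positions, with estimates that do not depend on that distribution. (Section 3.2)
- **iii)** The unmasked equation is globally well-posed, and is the mean-field limit of the token dynamics, under a moment condition in place of compact support. (Section 4)
- **iv)** These moment conditions are sharp. For Sinkhorn attention, we construct non-unique solutions in every moment class that violates our condition. (Section 5)

### 1.1. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the closed centered ball of radius $R$. The $p$-Wasserstein distance is $W_p$, and $m_q(\mu)=(\int|x|^q\,d\mu)^{1/q}$. For a random vector $X$ on $(\Omega,\mathbb P)$, $\|X\|_p$ is its $L^p$ norm. On $\Omega\times\Omega$ we write $X=X(\omega)$ and $X'=X(\omega')$, and $\mathbb E'$ integrates over $\omega'$.

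## 2. Variants of Self-Attention and Notion of Solution

### 2.1. The Velocity Fields

We use the fields of [4]. A head has matrices $Q,K\in\mathbb R^{d'\times d}$, and $A=K^\top Q$. Its *score* is $s(x,y)=Ax\cdot y$ and its *strength* is $\|A\|$. For $\ell^2$ attention, the score is instead $2Ax\cdot y-|Ky|^2$ and the strength is $2\|A\|+2\|K\|^2$. The head computes
$$\gamma_\mu(x)=\int y\,\kappa_\mu(x,y)\,d\mu(y),$$
with one of the following kernels.

- *Softmax and $\ell^2$:* $\kappa_\mu(x,y)=e^{s(x,y)}/\int e^{s(x,z)}d\mu(z)$, whenever the integrals converge.
- *Sigmoid:* $\kappa_\mu(x,y)=(1+e^{-s(x,y)})^{-1}$, for $m_1(\mu)<\infty$.
- *Sinkhorn:* $\kappa_\mu(x,y)=e^{s(x,y)-\varphi_\mu(x)-\psi_\mu(y)}$, where both marginals of $\kappa_\mu\,\mu\otimes\mu$ equal $\mu$, for $m_2(\mu)<\infty$.

In the last case there is exactly one such kernel up to null sets, and $\varphi_\mu,\psi_\mu\in L^1(\mu)$ [15, Theorem 4.2]. If $\mu$ has compact support, the potentials, and hence $\gamma_\mu$, are defined everywhere through
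$$\varphi_\mu(x)=\log\int e^{s(x,y)-\psi_\mu(y)}d\mu(y),\qquad \psi_\mu(y)=\log\int e^{s(x,y)-\varphi_\mu(x)}d\mu(x).\tag{2.1}$$

The velocity is a finite sum over heads of the same variant, $\Gamma_{t,\mu}=\sum_iV_i(t)\gamma_\mu^{i,t}$. We fix an arbitrary horizon $T$. The $V_i$ are integrable on $[0,T]$, and the $Q_i,K_i$ are measurable and bounded. (The statement in [4] only mentions integrability, but its proof integrates $\|V\|e^{2\|A\|R^2}$ in time, so it also needs control on $Q,K$.) We let $\beta$ bound the strengths of all heads at all times, and set
$$v(t)=\sum_i\|V_i(t)\|,\qquad \mathcal V(t)=\int_0^tv.$$

### 2.2. Solutions and Their Realizations

A *solution* is a narrowly continuous curve $(\mu_t)$ that satisfies (1.1) in the sense of distributions. We require that $\Gamma_{t,\mu_t}$ be defined, have a Borel version in $(t,x)$, and satisfy $\int_0^T\!\int|\Gamma_{t,\mu_t}|\,d\mu_t\,dt<\infty$.

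For Softmax and $\ell^2$ attention, a solution is *admissible* if $\sup_{t\le T}\int e^{a|x|^2}d\mu_t<\infty$ for all $a$. For Sinkhorn and Sigmoid attention, every solution is called admissible.

For a random vector $X$, write
$$f(X)=\gamma_{\operatorname{Law}X}(X)=\mathbb E'[\kappa X'],\qquad F_t(X)=\Gamma_{t,\operatorname{Law}X}(X),$$
where $\kappa=\kappa_{\operatorname{Law}X}(X,X')$. Suppose a process with absolutely continuous paths satisfies $\mathbb E\int_0^T|\dot X_t|\,dt<\infty$ and
$$\dot X_t=F_t(X_t).\tag{2.2}$$
Then its laws solve (1.1), and we call $X$ a *realization* of that solution. A Borel version of the field is the conditional expectation of $\dot X_t$ given $(t,X_t)$.

Conversely, every solution has a realization. Indeed, by the superposition principle [2, Theorem 3.4], a narrowly continuous probability solution of a continuity equation with integrable velocity consists of the time marginals of a probability measure on integral curves. By gluing, two solutions can be realized on one probability space, with any prescribed coupling of their initial data.

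**Lemma 2.1.** *Let $X$ realize an admissible solution.*

*(a) For Sinkhorn and Sigmoid attention, $\|X_t\|_q\le e^{\mathcal V(t)}\|X_0\|_q$ for all $q\in[1,\infty]$.*

*(b) For Softmax and $\ell^2$ attention, $|X_t|\le2|X_0|+C_0$ and $|F_t(X_t)|\le C_0v(t)(1+|X_0|)$. The constant $C_0$ depends only on $\beta$, $\mathcal V(T)$ and a bound on $\mathbb Ee^{8a|X_0|^2}$, where $a=(1+\beta)(1+2\mathcal V(T))$.*

The proof is in Appendix A.1.

## 3. Optimal Stability for Compactly Supported Initial Data

In this section, $R(t)=e^{\mathcal V(t)}R_0$.

### 3.1. Unmasked Self-Attention

**Theorem 3.1.** *For each of the four variants, a measure $\mu_0$ supported in $B_{R_0}$ has a unique admissible solution, and $\mu_t$ is supported in $B_{R(t)}$. Two such solutions satisfy, for all $p\in[1,\infty]$,*
$$W_p(\mu_t,\nu_t)\le\exp\big(3\mathcal V(t)+33\beta R(t)^2\big)\,W_p(\mu_0,\nu_0).$$

The new part is the constant, which does not depend on $d$ or $p$. Suppose, for example, that $n$ tokens approximate $\mu_0$ at a polynomial rate. The theorem gives the mean-field limit for $\beta\le c\log n$, whereas (1.2) requires $\beta=O(\log\log n)$.

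The idea is that attention has a polynomial Lipschitz constant in one particular norm. We apply Grönwall's inequality in that norm, and pay the exponential constant only twice, to enter that norm and to leave it.

*Proof.* We use the following estimates, proved in Appendix A.2. If $\mu,\nu$ are supported in $B_R$ and $|X|,|Y|\le R$, then

- **(i)** $|\gamma_\mu(x)|\le R$ for all $x$;
- **(ii)** $\gamma_\mu$ is $\beta R^2$-Lipschitz;
- **(iii)** $|\gamma_\mu(x)-\gamma_\nu(x)|\le e^{16\beta R^2}W_1(\mu,\nu)$ for $x\in B_R$;
- **(iv)** $\|f(X)-f(Y)\|_{p_0}\le(1+2\beta R^2)\|X-Y\|_{p_0}$, where $p_0=2$ for Sinkhorn attention and $p_0=\infty$ otherwise.

*Step 1: existence and support.* By (ii) and (iii), $F_t$ is Lipschitz on each ball of $L^\infty$, with a constant proportional to $v(t)$. By (i), $\|F_t(X)\|_\infty\le v(t)\|X\|_\infty$. Picard iteration therefore solves (2.2) on $[0,T]$. Any admissible solution starting in $B_{R_0}$ is bounded by Lemma 2.1. It then stays in $B_{R(t)}$ by (i) and Grönwall's inequality.

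Uniqueness and stability follow from a slightly stronger claim, which we need in Section 4. Suppose that $|X_t|,|Y_t|\le R(t)$, and that $|\dot X_t-F_t(X_t)|$ and $|\dot Y_t-F_t(Y_t)|$ are at most $\varepsilon v(t)$. We claim that
$$\|X_t-Y_t\|_p\le e^{3\mathcal V(t)+33\beta R(t)^2}\big(\|X_0-Y_0\|_p+2\varepsilon\mathcal V(t)\big).\tag{3.1}$$
Since $T$ is arbitrary, it suffices to treat $t=T$. Set
$$\mathcal V=\mathcal V(T),\quad L=e^{16\beta R(T)^2},\quad\delta=\|X_0-Y_0\|_1+2\varepsilon\mathcal V,\quad\Lambda(t)=\int_0^tv\,(1+2\beta R^2).$$
Since $\dot R=vR$, we have $\Lambda(T)\le\mathcal V+\beta R(T)^2$.

*Step 2: an auxiliary process.* Transport the second initial condition by the first velocity field:
$$\dot U_t=\Gamma_{t,\operatorname{Law}X_t}(U_t),\qquad U_0=Y_0.$$
By (i), $|U_t|\le R(t)$. By (ii),
$$|U_t-X_t|\le e^{\Lambda(t)}\big(|X_0-Y_0|+\varepsilon\mathcal V\big).$$
Estimate (iii) then gives the uniform bound $|\dot U_t-F_t(U_t)|\le v(t)Le^{\Lambda(t)}\delta$. We can thus compare $U$ and $Y$ in $L^{p_0}$. By (iv) and Grönwall's inequality,
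$$\|U_t-Y_t\|_{p_0}\le e^{\Lambda(t)}(\mathcal VL\delta+\varepsilon\mathcal V).$$
Adding the last two displays in $L^1$ yields $\|X_t-Y_t\|_1\le e^{\Lambda(t)}(1+\mathcal VL)\delta$.

*Step 3: a pointwise bound.* Let $D=X-Y$. By (ii), (iii) and Step 2,
$$|\dot D_t|\le v(t)\Big(\beta R(t)^2|D_t|+Le^{\Lambda(t)}(1+\mathcal VL)\delta+2\varepsilon\Big).$$
Hence $|D_T|\le e^{\Lambda(T)}\big(|D_0|+2\varepsilon\mathcal V+\mathcal VL(1+\mathcal VL)\delta\big)$, and
$$\|D_T\|_p\le e^{\Lambda(T)}(1+\mathcal VL)^2\big(\|D_0\|_p+2\varepsilon\mathcal V\big).$$
As $1+\mathcal VL\le e^{\mathcal V}L$, this proves (3.1). ∎

**Proposition 3.2.** *Consider one Softmax, $\ell^2$ or Sinkhorn head in dimension one, with $V=1$ and constant $Q=K$, of strength $\beta\ge2/R_0^2$. For every $p\in[1,\infty]$, the best constant in Theorem 3.1 is at least*
$$\exp\big(\beta(R(t)^2-R_0^2)/8\big).$$

For $t\ge1$, the logarithm of the best constant is therefore of exact order $\beta R(t)^2$.

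*Proof.* Let $\lambda=\beta/2$ for $\ell^2$ attention, and $\lambda=\beta$ otherwise. By symmetry, the field of $\frac12(\delta_{-r}+\delta_r)$ is $r\tanh(\lambda rx)$. Let $\mu_t$ be the solution of this form with $r(0)=R_0$.

The quantity $w=\lambda r^2\ge1$ satisfies $\dot w=2w\tanh w\ge2w-1$, so $w(t)\ge w(0)e^{2t}/2$. The flow $\Phi_t$ of $\Gamma_{t,\mu_t}$ fixes $0$, and
$$\log\Phi_t'(0)=\int_0^tw\ge\beta(R(t)^2-R_0^2)/8.$$

For $|\eta|<R_0$, compare the initial data $(1-\varepsilon)\mu_0+\varepsilon\delta_\eta$ and $(1-\varepsilon)\mu_0+\varepsilon\delta_0$. Their distance is $\varepsilon^{1/p}|\eta|$. The atoms stay ordered, and the monotone coupling is optimal. So the distance at time $t$ is at least $\varepsilon^{1/p}$ times the distance between the two middle atoms. As $\varepsilon\to0$, the latter tends to $|\Phi_t(\eta)|$, by Theorem 3.1, (ii) and (iii). Now let $\eta\to0$. ∎

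### 3.2. Masked Self-Attention

Following [5, 4], a masked input is a probability measure $\bar\mu$ on $[0,1]\times\mathbb R^d$. Its first marginal $\theta$ is the distribution of positions. Let $\mu_{\le\sigma}$ be the law of the token given that its position is at most $\sigma$. It is defined for $\theta$-almost every $\sigma$. The masked PDE is the continuity equation with velocity $(0,\Gamma_{t,\mu_{\le\sigma}}(x))$.

Two inputs with the same $\theta$ are compared in the conditional Wasserstein distance $d_p$. It is the infimum of $\|X-Y\|_p$ over triples with $(\sigma,X)\sim\bar\mu$ and $(\sigma,Y)\sim\bar\nu$.

**Theorem 3.3.** *For each of the four variants, every $\bar\mu_0$ supported in $[0,1]\times B_{R_0}$ has a unique solution with uniformly bounded support. This solution is supported in $[0,1]\times B_{R(t)}$. Set $G=\mathcal V(t)(\beta R(t)^2+e^{16\beta R(t)^2})$. Two such solutions with the same position marginal satisfy*
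$$d_p(\bar\mu_t,\bar\nu_t)\le e^{Gp'}d_p(\bar\mu_0,\bar\nu_0)\qquad(1<p\le\infty,\ 1/p+1/p'=1),$$
$$d_1(\bar\mu_t,\bar\nu_t)\le\delta\exp\Big(G+2\sqrt{G\log(2R_0/\delta)}\Big)\qquad(\delta=d_1(\bar\mu_0,\bar\nu_0)>0).$$

The proof, in Appendix A.3, uses Hardy's inequality as in [12]. It also shows that a loss of the form $\exp(c\sqrt{\log(1/\delta)})$ is necessary. Thus the Lipschitz estimate in $d_1$ of [4] does not extend to all $\theta$. A similar factor appears in the correlation estimates of [9]. We do not claim that $G$ is optimal in $R$.

## 4. Well-Posedness for Unbounded Initial Data

We return to unmasked attention. For a nondecreasing sequence $M=(M_q)_{q\ge1}$ in $[1,\infty)$, let
$$\mathcal P_M=\{\mu:\ m_q(\mu)\le M_q\text{ for every integer }q\ge1\}.$$

**Theorem 4.1.** *Assume that $\mu_0$ satisfies the condition corresponding to the chosen variant:*

| Variant | Condition |
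|---|---|
| Softmax, $\ell^2$ | $m_q(\mu_0)=o(\sqrt q)$ |
| Sinkhorn | $\sum_{q\ge1}(1+m_q(\mu_0))^{-2}=\infty$ |
| Sigmoid | $m_2(\mu_0)<\infty$ |

*Then (1.1) has a unique admissible solution on $[0,T]$, and every $\mu_t$ satisfies the same condition. For two solutions, with $\delta_t=W_2(\mu_t,\nu_t)$, the following estimates hold.*

*(a) Softmax and $\ell^2$. Let $\mu_0,\nu_0\in\mathcal P_M$ with $M_q=o(\sqrt q)$. For all $p\in[1,\infty)$ and $\eta\in(0,1)$,*
$$W_p(\mu_t,\nu_t)\le C\,W_p(\mu_0,\nu_0)^{1-\eta},\qquad C=C(M,\beta,\mathcal V(T),p,\eta).$$

*(b) Sinkhorn. If $\mu_0,\nu_0\in\mathcal P_M$, then*
$$\sum_{q\ge1:\ e\delta_0\le e^{-q}\le\delta_t}M_q^{-2}\le C(M_8,\beta,\mathcal V(T)).\tag{4.1}$$

*(c) Sigmoid. If $m_2(\mu_0),m_2(\nu_0)\le m$, then $\delta_t\le\exp\big(\mathcal V(t)+\frac14\beta m^2e^{2\mathcal V(t)}\big)\delta_0$.*

When $\sum M_q^{-2}=\infty$, estimate (4.1) forces $\delta_t\to0$ as $\delta_0\to0$, uniformly on $\mathcal P_M$ and in $t\le T$. For sub-Gaussian data, $M_q=O(\sqrt q)$, it is a Hölder estimate. The Sinkhorn condition also allows $M_q^2=q\log(e+q)$, which is beyond the sub-Gaussian range. It is equivalent to Carleman's condition for the law of $|x|^2$.

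The Softmax condition is equivalent to $\int e^{a|x|^2}d\mu_0<\infty$ for all $a$. In one direction,
$$\int e^{a|x|^2}d\mu\le1+\sum_{n\ge1}\big(ea\,m_{2n}(\mu)^2/n\big)^n,$$
which is also uniform on $\mathcal P_M$. In the other, use $|x|^q\le(q/2ea)^{q/2}e^{a|x|^2}$.

The Sinkhorn case rests on the following lemma. For bounded vectors, it is close to the stability bound for entropic maps of Divol, Niles-Weed and Pooladian [8]. Comparing two plans through their symmetrized relative entropy is a known device, see [13].

**Lemma 4.2.** *Consider a Sinkhorn head. Let $|X|,|Y|\le Z\in L^4$ and $D=X-Y$. For every $R>0$,*
$$\|f(X)-f(Y)\|_2\le(1+2\beta R^2)\|D\|_2+2\big(1+\beta R\|D\|_4\big)\,\|Z\mathbf 1_{Z>R}\|_4.$$
*In particular, $f$ is continuous from $L^4$ to $L^2$.*

*Proof.* Let $\kappa,\tilde\kappa$ be the kernels of $X,Y$ on $\Omega\times\Omega$, and let $S,\tilde S$ be their scores. Put
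$$\bar\kappa=\frac{\kappa+\tilde\kappa}2,\qquad\chi=\frac{\kappa-\tilde\kappa}{\bar\kappa},\qquad\tau=\|Z\mathbf 1_{Z>R}\|_4.$$
The three kernels are densities of couplings of $\mathbb P$ with itself. The potentials are integrable, so they cancel when integrated against $\kappa-\tilde\kappa$. Using $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$, we get
$$\iint\chi^2\bar\kappa\le\iint(\kappa-\tilde\kappa)\log\frac\kappa{\tilde\kappa}=\iint\chi\,(S-\tilde S)\,\bar\kappa.$$
Hence $\|\chi\|_{L^2(\bar\kappa)}\le\|S-\tilde S\|_{L^2(\bar\kappa)}$. Now $|S-\tilde S|\le\beta(|D|Z'+Z|D'|)$. Splitting $Z$ and $Z'$ at the level $R$ and applying Hölder's inequality gives
$$\|\chi\|_{L^2(\bar\kappa)}\le2\beta\big(R\|D\|_2+\|D\|_4\,\tau\big).$$
Finally, decompose
$$f(X)-f(Y)=\mathbb E'[\tilde\kappa D']+\mathbb E'[\bar\kappa\,\chi X'\mathbf 1_{Z'\le R}]+\mathbb E'[(\kappa-\tilde\kappa)X'\mathbf 1_{Z'>R}].$$
By Jensen's inequality and the marginal constraints, the three terms have $L^2$ norms at most $\|D\|_2$, $R\|\chi\|_{L^2(\bar\kappa)}$ and $2\tau$.

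For continuity, take $Z=\max(|X|,|Y|)$, let $Y\to X$ in $L^4$, and then let $R\to\infty$. ∎

*Proof of Theorem 4.1.* In Steps 1–3, $X$ and $Y$ realize two admissible solutions on one probability space, and $D=X-Y$. We prove the estimates with norms of $D$ in place of Wasserstein distances. They give (a)–(c) when the initial coupling is optimal. They give uniqueness when $X_0=Y_0$.

*Step 1: Softmax and $\ell^2$ attention.* We truncate, as is done for finitely many layers in [7]. In continuous depth, this works because (3.1) has only one exponential.

By Lemma 2.1, $|X_t|,|Y_t|\le Z:=2|X_0|+2|Y_0|+C_0$. Each moment $\mathbb Ee^{aZ^2}$ is bounded uniformly for data in $\mathcal P_M$. Take $R$ large enough that $\Omega_R=\{Z\le R\}$ has probability at least $1/2$. Let $f^R$ denote attention computed under $\mathbb P(\cdot\mid\Omega_R)$.

We have $|s(x,y)|\le\beta\max(|x|,|y|)^2$. So for $\omega\in\Omega_R$, the denominator of $\kappa$ is at least $\frac12e^{-\beta R^2}$, and $\kappa\le2e^{2\beta Z'^2}$ when $Z'>R$. On $\Omega_R$ it follows that
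$$|f(X_t)-f^R(X_t)|=\big|\mathbb E'[\kappa\,(X_t'-f^R(X_t))\mathbf 1_{Z'>R}]\big|\le\varepsilon_R:=4\,\mathbb E[Ze^{2\beta Z^2}\mathbf 1_{Z>R}].$$
The same holds for $Y$. Apply (3.1) on the conditioned space, with $R_0=R$ and $\varepsilon=\varepsilon_R$. With $c=33\beta e^{2\mathcal V(T)}$, we obtain
$$\|D_t\|_p\le Ce^{cR^2}\big(\|D_0\|_p+\varepsilon_R\big)+2\|Z\mathbf 1_{Z>R}\|_p\le C_ae^{cR^2}\big(\|D_0\|_p+e^{-aR^2}\big)$$
for every $a>0$. Take $a=(c+1)/\eta$. If $D_0=0$, let $R\to\infty$. If $\|D_0\|_p$ is small and positive, choose $e^{-aR^2}=\|D_0\|_p$. Otherwise use $\|D_t\|_p\le2\|Z\|_p$.

*Step 2: Sinkhorn attention.* We use an Osgood argument with growing moments, in the manner of Yudovich [18] and Miot [14]. Let $Z=\max(|X_t|,|Y_t|)$. By Lemma 2.1, $\|Z\|_q\le2e^{\mathcal V(T)}M_q$.

For $R=2e^{8+\mathcal V(T)}M_q$, Markov's inequality gives $\mathbb P(Z>R)\le e^{-8q}$. Hence $\|Z\mathbf 1_{Z>R}\|_4\le\|Z\|_8\,e^{-q}$. Lemma 4.2 yields
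$$\|F_t(X_t)-F_t(Y_t)\|_2\le Cv(t)M_q^2\big(\|D_t\|_2+e^{-q}\big)\qquad\text{for every integer }q\ge1,$$
where $C$ depends only on $M_8$, $\beta$ and $\mathcal V(T)$. The function
$$u(t)=\|D_0\|_2+\int_0^t\|F_r(X_r)-F_r(Y_r)\|_2\,dr$$
is continuous, nondecreasing, and dominates $\|D_t\|_2$. For each $q$ in the sum (4.1), $u$ crosses $[e^{-q-1},e^{-q}]$ during an interval $I_q\subset[0,t]$. On that interval, $\dot u\le2CvM_q^2e^{-q}$. Therefore $M_q^{-2}\le4C\int_{I_q}v$. The $I_q$ have disjoint interiors, and summing gives (4.1).

*Step 3: Sigmoid attention.* The logistic function is bounded by $1$ and is $\frac14$-Lipschitz. If $\|X\|_2,\|Y\|_2\le\bar m$, then
$$|f(X)-f(Y)|\le\mathbb E'|D'|+\tfrac\beta4\,\mathbb E'\big[|X'|\,(|D||X'|+|Y||D'|)\big].$$
Thus $\|f(X)-f(Y)\|_2\le(1+\frac12\beta\bar m^2)\|D\|_2$. We conclude by Grönwall's inequality, with $\bar m=e^{\mathcal V(t)}m$.

*Step 4: existence.* Let $X_0\sim\mu_0$, and let $X^n$ solve (2.2) with initial value $X_0\mathbf 1_{|X_0|\le n}$. Steps 1–3, with $M_q=1+m_q(\mu_0)$ or $m=m_2(\mu_0)$, show that $(X^n)$ is Cauchy in $C([0,T];L^2)$. Its limit $X$ inherits the bounds on $X^n_t$ from Lemma 2.1.

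We claim that $F_t(X^n_t)\to F_t(X_t)$ in $L^2$.

- For Sigmoid attention, this is Step 3.
- For Sinkhorn attention, the $L^8$ bound gives convergence of $X^n_t$ in $L^4$, and Lemma 4.2 applies.
- For Softmax and $\ell^2$ attention, pass to almost surely convergent subsequences. By Lemma 2.1(b), dominated convergence applies first to the numerator and denominator of $f$, and then to $F_t$ in $L^2$.

In all cases $\|F_t(X_t^n)\|_2\le Cv(t)$. Hence $X_t=X_0+\int_0^tF_r(X_r)\,dr$. The inherited bounds show that the solution is admissible and preserves the moment condition. ∎

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, start $n$ tokens from the first $n$ terms of an i.i.d. sequence with law $\mu_0$. Their empirical measure satisfies $\sup_{t\le T}W_2(\mu_t^n,\mu_t)\to0$ almost surely.*

*Proof.* Almost surely $W_2(\mu_0^n,\mu_0)\to0$, which settles the Sigmoid case. Otherwise take $M_q=\lambda(1+m_q(\mu_0))$ with $\lambda>1$. The maximal inequality for i.i.d. averages gives $\mathbb P(\sup_nm_q(\mu_0^n)>M_q)\le\lambda^{-q}$. So all the $\mu_0^n$ lie in $\mathcal P_M$ with probability at least $1-1/(\lambda-1)$. Apply the stability estimates on this event, and let $\lambda\to\infty$. ∎

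## 5. Sharpness of the Moment Conditions

Each example below has one head and constant parameters. Sharpness refers to conditions valid for all parameters, since special parameters may allow heavier tails.

### 5.1. Sinkhorn Self-Attention

Write the points of $\mathbb R^3$ as $(a,b,z)$, and take
$$K=I_3,\qquad Q(a,b,z)=(a,z,b),\qquad V(a,b,z)=(0,0,b).\tag{5.1}$$

**Theorem 5.1.** *Let $M$ be any nondecreasing sequence in $[1,\infty)$ with $\sum_qM_q^{-2}<\infty$. There is a measure $\mu_0$ with $m_q(\mu_0)=O(M_q)$ such that the Sinkhorn PDE with parameters (5.1) has two solutions starting from $\mu_0$: the constant one, and one with $\mu_t\ne\mu_0$ for all $t>0$.*

Together with Theorem 4.1, this shows that the bound $m_q=O(M_q)$ guarantees well-posedness **if and only if** $\sum_qM_q^{-2}=\infty$. For $M_q^2=q\log^\alpha(e+q)$, the condition is $\alpha\le1$. Delaying the second solution produces infinitely many solutions.

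The measure consists of pairs of atoms, with the $k$-th pair at distance of order $2^k$ from the origin. This pair is unstable at a rate of order $4^k$. Once it moves, it slightly disturbs pair $k-1$. The summability assumption lets this cascade arrive from infinity in arbitrarily short time.

*Proof.*

*Step 1: the initial measure.* For $k\ge1$, let $r_k=2^k$ and $n_k=\#\{q:M_q\le r_k\}$. Define
$$h_0=1,\qquad h_k=2h_{k-1}+n_k,\qquad a_k=10\sqrt{h_k}.$$
Then $h_k\ge2^k$ and $h_{k+1}\ge2h_k$. Exchanging sums gives
$$\sum_{k\ge1}\frac{h_k}{r_k^2}=1+2\sum_{k\ge1}\frac{n_k}{r_k^2}\le1+\frac83\sum_qM_q^{-2}<\infty.\tag{5.2}$$
In particular $a_k=O(r_k)$. Since $50(1-2^{-1/2})^2>4$, we also have
$$\tfrac12(a_k-a_l)^2\ge4h_{\max(k,l)}\qquad(k\ne l).\tag{5.3}$$

Let $J\ge1$ be a random integer with $\mathbb P(J\ge k)=e^{h_1-h_k}$. Let $\xi$ be an independent uniform sign. We take $\mu_0=\operatorname{Law}(a_J,\xi r_J,0)$.

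Given $q$, let $j\ge1$ be minimal with $r_j\ge M_q$. Then $r_j\le2M_q$ and $n_j\ge q$, so $h_{j+i}\ge2^iq$. Consequently,
$$\mathbb E\,r_J^q\le r_j^q\Big(1+e^{h_1}\sum_{i\ge1}(2^ie^{-2^i})^q\Big)\le(1+e^{h_1})(2M_q)^q.$$
This proves $m_q(\mu_0)=O(M_q)$.

*Step 2: a finite system.* Fix $N$, and let $w_k=\mathbb P(\min(J,N)=k)$ for $k\le N$. Since $\mathbb P(J\ge k+1)\le e^{-2}\mathbb P(J\ge k)$, the $w_k$ are nonincreasing and $e^{-h_k}\le w_k\le1$. For $z\in\mathbb R^N$, consider
$$X^N=(a_k,\xi r_k,\xi z_k)\quad\text{with }k=\min(J,N).$$
The score between the atoms $(k,\xi)$ and $(l,\xi')$ is $a_ka_l+\xi\xi'u_{kl}$, where $u_{kl}=r_kz_l+r_lz_k$.

By Sinkhorn scaling of a symmetric matrix with positive entries, there are $c_k>0$ such that $\pi_{kl}=c_kc_le^{a_ka_l}\cosh u_{kl}$ has row sums $w_k$. The coupling with masses $\frac14c_kc_le^{a_ka_l+\xi\xi'u_{kl}}$ has the required form and marginals, so it is the Sinkhorn coupling. With $P_{kl}=\pi_{kl}/w_k$, equation (2.2) reduces to
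$$\dot z_k=\sum_{l\le N}P_{kl}\,r_l\tanh u_{kl}.\tag{5.4}$$
This vector field is bounded, and it is locally Lipschitz by (iv).

We study it on the cone $\mathcal C=\{0\le z_1\le\dots\le z_N\}$. For $u\ge0$ we have $e^u/2\le\cosh u\le e^u$. Moreover,
$$u_{kl}-\tfrac12(u_{kk}+u_{ll})=-(r_k-r_l)(z_k-z_l).$$
Eliminating the $c_k$ through the diagonal entries, we find on $\mathcal C$ that
$$P_{kl}=\vartheta_{kl}\sqrt{P_{kk}P_{ll}\,w_l/w_k}\;g_{kl},\qquad\tfrac12\le\vartheta_{kl}\le2,\tag{5.5}$$
where
$$g_{kl}=\exp\Big(-\tfrac12(a_k-a_l)^2-(r_k-r_l)(z_k-z_l)\Big).$$
On $\mathcal C$, the product $(r_k-r_l)(z_k-z_l)$ is nonnegative. So (5.3) gives $P_{kl}\le2e^{-3h_l}$ for $l\ne k$. As $2\sum_{l\ge1}2^le^{-3\cdot2^l}<\frac14$, we obtain
$$\sum_{l\ne k}P_{kl}r_l\le\tfrac14,\qquad P_{kk}\ge\tfrac34,\qquad0\le\dot z_k\le2r_k.\tag{5.6}$$

*Step 3: the cone is invariant.* By Nagumo's criterion, a locally Lipschitz field preserves a closed convex set if it lies in the tangent cone at every point of that set. We know that $\dot z_1\ge0$. It remains to show that $\dot z_k\le\dot z_{k+1}$ at points of $\mathcal C$ where $z_k=z_{k+1}$.

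For $l\ge k+2$, we have $u_{kl}\le u_{k+1,l}$ and
$$g_{kl}/g_{k+1,l}\le e^{-(a_{k+1}-a_k)^2/2}\le e^{-16}.$$
By (5.5), (5.6) and $w_{k+1}\le w_k$, it follows that $P_{kl}\le P_{k+1,l}$. So the $l$-th term of $\dot z_k$ is at most the $l$-th term of $\dot z_{k+1}$.

For $l\le k+1$, we have $u_{kl}\le u_{k+1,k+1}$. By (5.6), these terms of $\dot z_k$ sum to at most
$$(r_k+\tfrac14)\tanh u_{k+1,k+1}\le\tfrac34r_{k+1}\tanh u_{k+1,k+1}.$$
This is at most the diagonal term of $\dot z_{k+1}$. The remaining terms of $\dot z_{k+1}$ are nonnegative, so $\mathcal C$ is invariant.

*Step 4: the cascade.* Start (5.4) from $(0,\dots,0,1/r_N)\in\mathcal C$. Let $\tau_k$ be the first time at which $r_kz_k=1$, so that $\tau_N=0$.

Suppose that $\tau_{k+1}<\infty$. On the interval $[\tau_{k+1},\tau_{k+1}+r_{k+1}^{-2}]$, the bounds (5.6) give $1\le r_{k+1}z_{k+1}\le3$. Hence, on this interval,
$$u_{k,k+1}\ge\tfrac12,\qquad(r_{k+1}-r_k)(z_{k+1}-z_k)\le\tfrac32.$$
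By (5.5),
$$P_{k,k+1}\ge\tfrac38\exp\big(-\tfrac12h_{k+1}-50h_{k+1}-\tfrac32\big).$$
Keep only the term $l=k+1$ in (5.4), and recall that $h_{k+1}\ge4$. At the end of the interval,
$$r_kz_k\ge\tfrac3{16}\tanh(\tfrac12)\,e^{-3/2}\,e^{-50.5\,h_{k+1}}\ge e^{-52h_{k+1}}.$$
The diagonal term then amplifies this disturbance. As long as $y=r_kz_k\le1$,
$$\dot y\ge\tfrac34r_k^2\tanh(2y)\ge\tfrac12r_k^2y.$$
Thus $\tau_k\le\tau_{k+1}+105\,h_{k+1}/r_k^2$. By downward induction,
$$\tau_k\le t_k:=105\sum_{j\ge k}\frac{h_{j+1}}{r_j^2}.$$
This bound does not depend on $N$, and $t_k\to0$ by (5.2).

*Step 5: passing to the limit.* By (5.6) and a diagonal extraction, each coordinate converges locally uniformly in time along a sequence $N\to\infty$. The limits satisfy $z_k(0)=0$, and $z_k(t)\ge1/r_k$ for $t\ge t_k$. Set $X_t=(a_J,\xi r_J,\xi z_J(t))$.

We have $X_t^N\to X_t$ pointwise, and $|X_t^N|\le C(1+t)r_J$. So the convergence holds in $L^4$. By Lemma 4.2 and the bound $|\dot X_t^N|\le2r_J$, we can pass to the limit in the integral form of (2.2). Hence $X$ realizes a solution starting from $\mu_0$. For each $t>0$ there is $k$ with $t_k\le t$, so this solution gives positive mass to $\{z\ne0\}$.

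Finally, $z=0$ is stationary for (5.4). The same limit shows that $\mu_0$ is stationary. ∎

### 5.2. Softmax and $\ell^2$ Self-Attention

For Softmax attention, finite-time blow-up of Gaussians is proved in [4]. The following example covers both variants.

**Proposition 5.2.** *For Softmax and for $\ell^2$ attention, there is a nondegenerate Gaussian solution in $\mathbb R^2$ whose variance blows up in finite time.*

*Proof.* Take $K(b,z)=b$, $Q(b,z)=z$ and $V(b,z)=(0,z)$. Let $X_t=(\zeta_1,\lambda(t)(\zeta_1+\zeta_2))$, with $\zeta_1,\zeta_2$ independent standard Gaussians. Under the attention weights of the query $z$, the variable $\zeta_1$ has mean $cz$ and $\zeta_2$ has mean zero. Here $c=1$ for Softmax attention and $c=2/3$ for $\ell^2$ attention. So (2.2) becomes $\dot\lambda=c\lambda^2$, which blows up if $\lambda(0)>0$. ∎

Theorem 4.1 is therefore false if $o(\sqrt q)$ is relaxed to $O(\sqrt q)$ for the data and, uniformly in time, for the solutions. Indeed, uniqueness would force the solution to be this Gaussian one, which cannot be continued.

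**Remark 5.3.** In [4, Section 4.3], Gaussian solutions of the $\ell^2$ equation are stated to be global. The proof uses a uniform bound on $(\Sigma^{-1}+2K^\top K)^{-1}$, which requires $K$ to be injective. Proposition 5.2 shows that an assumption of this kind is needed.

### 5.3. Sigmoid Self-Attention

**Proposition 5.4.** *For every $p\in[1,2)$, uniqueness fails for Sigmoid attention for some parameters and some $\mu_0$ on $\mathbb R^2$ with $m_p(\mu_0)<\infty$.*

*Proof.* Take $K(b,z)=b$, $Q(b,z)=z$ and $V(b,z)=(0,b)$. Fix $\alpha\in(p,2)$. Let $b$ be symmetric, with $\mathbb P(|b|>r)=r^{-\alpha}$ for $r\ge1$. For deterministic $z(t)$, the process $(b,z(t))$ solves (2.2) if and only if
$$\dot z=g(z):=\tfrac12\,\mathbb E\big[|b|\tanh(z|b|/2)\big].$$
The function $g$ is bounded and continuous, and $g(0)=0$. Restricting to $|b|>1/z$ gives $g(z)\ge\frac12\tanh(\frac12)z^{\alpha-1}$ for $0<z\le1$. Hence $\int_0^1dz/g(z)<\infty$. Both $z\equiv0$ and the inverse of $z\mapsto\int_0^z1/g$ are solutions starting at zero. ∎

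## 6. Conclusion

In continuous depth, the Wasserstein Lipschitz constant of self-attention remains singly exponential in the squared radius of the tokens, as it is for one layer. The four variants behave alike on compact sets, but they tolerate different tails. Row normalization can lead to blow-up from Gaussian data. Normalizing both rows and columns propagates all moments, and gives uniqueness exactly up to the condition $\sum_qM_q^{-2}=\infty$. For masked attention, we have not determined the optimal dependence on the radius or the sharp tail conditions.

## Appendix A. Proofs of Sections 2 and 3

### A.1. Proof of Lemma 2.1

(a) Let $q'$ be the conjugate exponent of $q$, and set
$$N_n(U)=\sup\{\mathbb E[w|U|]:\ 0\le w\le n,\ \|w\|_{q'}\le1\}.$$
These seminorms are bounded by $n\|U\|_1$ and increase to $\|U\|_q$. For both variants, the integral of $\kappa$ in either variable is at most $1$. So if $w$ satisfies the constraints, then so does $\omega'\mapsto\mathbb E[w\,\kappa(\cdot,\omega')]$, by Jensen's inequality. Therefore $N_n(f(X))\le N_n(X)$. Grönwall's inequality gives $N_n(X_t)\le e^{\mathcal V(t)}N_n(X_0)$, and we let $n\to\infty$.

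(b) We first prove an affine bound on $\gamma_\mu$, similar to one in [7], but with a small slope. Define $g=g(\mu)\ge0$ by $ag^2=\log\int e^{a|y|^2}d\mu$. By Jensen's inequality, $g\ge m_2(\mu)$. Let $\rho=\kappa_\mu(x,\cdot)\mu$ and $u=m_2(\rho)$. The entropy inequality and Jensen's inequality give
$$au^2-ag^2\le\operatorname{KL}(\rho\,\|\,\mu)\le\int s(x,\cdot)\,d(\rho-\mu)\le\beta|x|(u+g)+\beta g^2.$$
Since $a\ge\beta$ and $(u-2g)(u+g)\le u^2-2g^2$, we deduce
$$|\gamma_\mu(x)|\le u\le2g(\mu)+(\beta/a)|x|.$$

As $\beta\mathcal V(T)/a\le\frac12$, Grönwall's inequality along each path yields
$$|X_t|\le2|X_0|+b(t),\qquad b(t)=4\int_0^tv(r)g(\mu_r)\,dr.$$
The function $b$ is finite by admissibility. Let $g_0^2=a^{-1}\log\mathbb Ee^{8a|X_0|^2}$. From $|X_t|^2\le8|X_0|^2+2b(t)^2$ we get $g(\mu_t)\le g_0+2b(t)$. Thus $\dot b\le4v(g_0+2b)$, and $b\le g_0e^{8\mathcal V(T)}$. Both bounds follow. ∎

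### A.2. Estimates (i)–(iv)

Estimate (i) is immediate. For Sigmoid attention, (ii), (iii) and (iv) hold with the constants $\beta R^2/4$, $1+\beta R^2/4$ and $1+\beta R^2/2$, because the logistic function is bounded by $1$ and $\frac14$-Lipschitz. We turn to the normalized variants.

For a random vector $U$ in $B_R$ and a bounded random variable $g$, let $m(g)=\mathbb E[Ue^g]/\mathbb E[e^g]$. The derivative of $m$ in the direction $u$ is the covariance of $U$ and $u$ under the tilted law. Hence
$$|m(g+u)-m(g)|\le R\inf_{c\in\mathbb R}\|u-c\|_\infty.\tag{A.1}$$
We have $\gamma_\mu(x)=m(g)$ for $U=y\sim\mu$ and $g(y)=s(x,y)-\psi_\mu(y)$. Here $\psi_\mu=0$ for Softmax and $\ell^2$ attention.

**Estimates (ii) and (iv).** For $y\in B_R$, the score is $\beta R$-Lipschitz in $x$, so (A.1) gives (ii). For $x\in B_R$, it is also $\beta R$-Lipschitz in $y\in B_R$. For Softmax and $\ell^2$ attention, replacing $X$ by $Y$ thus changes the values by at most $\|X-Y\|_\infty$, and the scores by at most $2\beta R\|X-Y\|_\infty$. Then (A.1) gives (iv). For Sinkhorn attention, (iv) is Lemma 4.2 with $Z=R$.

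**Estimate (iii).** Write $B=\beta R^2$ and $W=W_1(\mu,\nu)$. By (2.1), the potentials are $\beta R$-Lipschitz. So $g$ is $2\beta R$-Lipschitz on $B_R$.

For any $2\beta R$-Lipschitz $g$ and any probability measure $\nu$ on $B_R$, the function $e^g/\int e^gd\nu$ takes values in $[e^{-4B},e^{4B}]$ and is $2\beta Re^{4B}$-Lipschitz on $B_R$. Keep $g$ fixed and replace $\mu$ by $\nu$. By Kantorovich duality, $\log\int e^gd\mu$ changes by at most $2\beta Re^{4B}W$. The tilted mean $m_\mu$ changes by
$$\frac{\big|\int(y-m_\mu)e^g\,d(\nu-\mu)\big|}{\int e^g\,d\nu}\le(1+4B)e^{4B}W.$$
This proves (iii) for Softmax and $\ell^2$ attention.

For Sinkhorn attention, the potential also changes. Let $o$ be the larger of the oscillations of $\varphi_\mu-\varphi_\nu$ and $\psi_\mu-\psi_\nu$ on $B_R$. Differentiating along the segment between the potentials shows that
$$\log\int e^{s(x,\cdot)-\psi_\mu}d\mu-\log\int e^{s(x,\cdot)-\psi_\nu}d\mu$$
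is the average of $\psi_\nu-\psi_\mu$ under a probability measure that dominates $e^{-4B}\mu$. Its oscillation in $x\in B_R$ is therefore at most $(1-e^{-4B})o$. The same holds with the two potentials exchanged. By (2.1),
$$o\le(1-e^{-4B})o+4\beta Re^{4B}W,\qquad\text{so}\qquad o\le4\beta Re^{8B}W.$$
With (A.1), we conclude that
$$|\gamma_\mu(x)-\gamma_\nu(x)|\le\big((1+4B)e^{4B}+4Be^{8B}\big)W\le e^{16B}W.$$

Finally, $\gamma_\mu(x)$ is jointly continuous in $(Q,K,\mu,x)$ for measures on $B_R$. For Sinkhorn attention, this follows from the Arzelà–Ascoli theorem and uniqueness in (2.1). It provides the measurability needed for the Picard iterations. ∎

### A.3. Proof of Theorem 3.3

Let $\sigma\sim\theta$, and define $\mathcal Hu(\omega)=\mathbb E[u\mid\sigma\le\sigma(\omega)]$. This operator is a contraction of $L^\infty$. It also satisfies Hardy's inequality $\|\mathcal Hu\|_p\le p'\|u\|_p$ for every $\theta$, by the following classical argument.

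For bounded $u\ge0$, let $u^*(\omega)=\sup_{r\ge\sigma(\omega)}\mathbb E[u\mid\sigma\le r]$. The event $\{u^*>\lambda\}$ is an increasing union of events $\{\sigma\le r\}$ on which the average of $u$ exceeds $\lambda$. So $\lambda\,\mathbb P(u^*>\lambda)\le\mathbb E[u\mathbf 1_{u^*>\lambda}]$. Integrating against $p\lambda^{p-2}d\lambda$ and using Hölder's inequality gives $\|u^*\|_p\le p'\|u\|_p$.

Let $F_t^{\mathrm m}(X)$ be the masked velocity of $X$. By (i), $\|F_t^{\mathrm m}(X)\|_\infty\le v(t)\|X\|_\infty$. By (ii) and (iii), for $|X|,|Y|\le R$,
$$|F_t^{\mathrm m}(X)-F_t^{\mathrm m}(Y)|\le v(t)\Big(\beta R^2|X-Y|+e^{16\beta R^2}\,\mathcal H|X-Y|\Big).$$
Picard iteration in $L^\infty$ gives existence, and (i) gives the support bound.

Positions are constant along paths. So any two solutions with the same $\theta$ can be realized with the same $\sigma$, and with any prescribed initial triple. Grönwall's and Hardy's inequalities give $\|X_t-Y_t\|_p\le e^{Gp'}\|X_0-Y_0\|_p$. This proves uniqueness and the first estimate.

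For the second estimate, take $\|X_0-Y_0\|_1=\delta$ and put $\ell=\log(2R_0/\delta)$. Interpolation with $L^\infty$ gives $\|X_0-Y_0\|_p\le\delta e^{\ell/p'}$. Hence $\|X_t-Y_t\|_1\le\delta e^{Gp'+\ell/p'}$. Choose $p'=1+\sqrt{\ell/G}$; the case $G=0$ is trivial.

To see that the loss is necessary, take Softmax attention with $d=1$, $Q=K=0$, $V=1$, and uniform $\theta$. The equation is then $\dot X=\mathcal HX$. Start from $X_0=\mathbf 1_{\sigma\le\delta}$ and $Y_0=0$. The adjoint of $\mathcal H$ satisfies $(\mathcal H^*)^n1=\log^n(1/\sigma)/n!$. Therefore
$$d_1(\bar\mu_t,\bar\nu_t)=\mathbb E\,e^{t\mathcal H}X_0\ge\delta\sum_{n\ge0}\frac{(t\log(1/\delta))^n}{(n!)^2}\ge\delta\cosh\sqrt{t\log(1/\delta)}.\qquad∎$$
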